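# A Subdivision Algorithm and Hardness Results for the Eigenvalue Complementarity Problem with Clique Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

The clique matrix $A(\kappa)=\kappa(E-A_G)-E$ of a graph $G$ is copositive exactly when $\kappa$ is at least the clique number. Eigenvalue complementarity problems (EiCPs) with such matrices have been solved very quickly in experiments. We ask whether their structure allows a solution of accuracy $\varepsilon$ to be found in time polynomial in the size of $G$ and $\log(1/\varepsilon)$. A subdivision algorithm achieves this if $\kappa\in\{2,3,4\}$ and a $\kappa$-coloring is given. With one more color the problem is CLS-complete, for every fixed integer $\kappa\ge3$. If $\kappa$ is part of the input, the problem is CLS-complete even when $\kappa$ equals both the clique number and the chromatic number. The latter result rests on a universality theorem: up to an affine change of the eigenvalue, the EiCP of every symmetric integer matrix is the EiCP of a copositive clique matrix.

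*Keywords:* Complementarity Problems, Eigenvalue Problems, Maximum Clique, Computational Complexity

*2020 MSC:* 90C33, 90C60, 05C50, 68Q17

## 1. Introduction

Let $A\in\mathbb R^{n\times n}$ be symmetric and let $\Delta:=\{x\ge0\mid e^\top x=1\}$. The symmetric eigenvalue complementarity problem (EiCP) for $A$ asks for a pair $(\lambda,x)\in\mathbb R\times\Delta$ with

$$(\lambda I-A)x\ge0,\qquad x^\top(\lambda I-A)x=0. \tag{1}$$

The number $\lambda$ is then a complementary eigenvalue of $A$ [16]. The solutions correspond to the stationary points on $\Delta$ of the Rayleigh quotient $R(x):=x^\top Ax/x^\top x$, so at least one exists [15].

For a graph $G$ with adjacency matrix $A_G$ and an integer $\kappa\ge2$, we call

$$A(\kappa):=\kappa(E-A_G)-E \tag{2}$$

a *clique matrix*. By the Motzkin–Straus theorem, it is copositive if and only if $\kappa$ is at least the clique number $\omega(G)$ [1, 13]. Brás, Fischer, Júdice, Schönefeld and Seifert [2] tested their Spectral Block Active Set algorithm on $A(\omega(G))$ for 39 graphs. It never needed more than 50 iterations, whereas high accuracy was sometimes difficult to reach for other matrices. They suggested basing clique algorithms on such EiCPs. This raises the question of whether the EiCP is intrinsically easy for clique matrices.

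The relevant complexity class is CLS, which equals $\mathrm{PPAD}\cap\mathrm{PLS}$ and consists of the problems solvable by gradient descent on a bounded domain [7]. CLS-complete problems are believed to admit no polynomial algorithm. Computing a stationary point of a quadratic program is CLS-complete over a box [8] and over a simplex [9], and over a box this remains true with coefficients given in unary [5]. These reductions choose the coefficients of a quadratic objective as needed. In (2), the entries take only the values $\kappa-1$ and $-1$, their pattern is restricted by the clique number, and the objective is a quotient.

Finding the *largest* complementary eigenvalue of $A$ decides the copositivity of $-A$. It is therefore NP-hard [14], even if $A$ is a negative semidefinite matrix plus a positive semidefinite matrix of rank two [3].

We prove the following results, in which the accuracy is always encoded in binary.

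- If $\kappa\le4$ and a $\kappa$-coloring of $G$ is given, the EiCP for $A(\kappa)$ is solvable in polynomial time. More generally, this holds for every matrix given as a symmetric nonnegative matrix plus a positive semidefinite matrix of rank at most three. For rank at most two, even the largest complementary eigenvalue can be computed.
- For each fixed $\kappa\ge3$, the EiCP for $A(\kappa)$ is CLS-complete on graphs given with a $(\kappa+1)$-coloring. For $\kappa=2$, where all entries are $\pm1$, four colors suffice.
- The EiCP of every symmetric integer matrix is reproduced exactly by some $A(\omega(G))$. With unbounded clique number, the EiCP for $A(\omega(G))$ is CLS-complete, even if a maximum clique and a coloring with $\omega(G)$ colors are supplied.

Thus the two sides meet for $\kappa=3$ and $\kappa=4$. For instance, $A(4)$ is easy on 4-colored graphs and CLS-complete on 5-colored graphs.

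Section 2 collects properties of approximate solutions. The algorithm is described and analyzed in Section 3. Universality is proved in Section 4 and CLS-completeness in Section 5. The last section lists the cases that remain open.

**Notation.** We write $e$ and $E$ for all-ones vectors and matrices, $e^i$ for the canonical basis vectors, and $y_+$ for the positive part of $y$. Norms without a subscript are Euclidean or spectral. We abbreviate $x^\top Mx$ by $M[x]$, and $P_\Omega$ is the projection onto $\Omega$. All colorings are proper, and all input data are rational.

## 2. Properties of approximate solutions

Put $w(x):=(R(x)I-A)x$. Then $x^\top w(x)=0$ and $\nabla R(x)=-2w(x)/\|x\|^2$. For $\varepsilon\in[0,1]$, we call $x\in\Delta$ an *$\varepsilon$-solution* for $A$ if

$$w(x)\ge-\varepsilon e.$$

The $0$-solutions are exactly the solutions of (1).

**Lemma 1.** *Given $A$ and $\varepsilon>0$, one can compute in polynomial time a number $\alpha\in(0,1]$ with the following property. If $x\in\Delta$ and $w_i(x)<-\varepsilon$, then $R$ increases monotonically, by at least $\alpha\varepsilon$, along the segment from $x$ to $(1-\alpha)x+\alpha e^i$.*

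*Proof:* On $\Delta$ we have $1/n\le\|x\|^2\le1$. Hence the derivative of $R$ at $x$ in the direction $e^i-x$ exceeds $2\varepsilon$. The second derivatives in such directions are bounded on $\Delta$ by some $K\ge1$ that is polynomial in $n$ and $\|A\|$. Take $\alpha:=\varepsilon/K$. □

We call this move an *ascent step*.

**Proposition 1.** *Computing an $\varepsilon$-solution for given $A$ and $\varepsilon>0$ belongs to CLS.*

*Proof:* An ascent step followed by rounding to a sufficiently fine grid in $\Delta$ still increases $R$. This gives membership in PLS.

The map $x\mapsto P_\Delta(x-w(x))$ is computable in polynomial time and has a Lipschitz constant of polynomial length. Finding a point that it moves by at most $\varepsilon'$ is therefore in PPAD [6]. At such a point, the projection inequality and $x^\top w(x)=0$ give $w_i(x)\ge-(\sqrt2+\|w(x)\|)\varepsilon'$ for all $i$. Finally, $\mathrm{CLS}=\mathrm{PPAD}\cap\mathrm{PLS}$ by [7]. □

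The next lemma transfers solutions to the quotient by an equitable partition [10].

**Lemma 2.** *Partition $\{1,\dots,n\}$ into cells, and let the columns of $V$ be their indicator vectors scaled to unit length. Suppose that $AV=VC$, and let $\mu$ be the largest eigenvalue of $A$ on $\ker V^\top$. For an $\varepsilon$-solution $x$, put $\lambda:=R(x)$ and $y:=V^\top x/(e^\top V^\top x)$. Then:*

*(i) $(\lambda I-C)y\ge-n\varepsilon e$,*

*(ii) if $\lambda>\mu$, then $y^\top(\lambda I-C)y\le0$,*

*(iii) if $\lambda>\mu$ and $\varepsilon=0$, then $x$ is constant on each cell.*

*Proof:* Multiply $w(x)\ge-\varepsilon e$ by $V^\top$, and use $V^\top e\le\sqrt n\,e$ and $e^\top V^\top x\ge1/\sqrt n$. This gives (i). With $x':=x-VV^\top x$ we have

$$0=(\lambda I-A)[x]\ge(\lambda I-C)[V^\top x]+(\lambda-\mu)\|x'\|^2,$$

which proves (ii). If $\varepsilon=0$, the first term on the right is nonnegative by (i), so $x'=0$. □

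## 3. Subdivision algorithm

Let $X$ be the $n\times\kappa$ incidence matrix of a $\kappa$-coloring of $G$. Then

$$A(\kappa)=\kappa(E-XX^\top-A_G)+X(\kappa I-E)X^\top. \tag{3}$$

The first summand is entrywise nonnegative. The second is positive semidefinite of rank at most $\kappa-1$.

We therefore consider symmetric matrices $A=N+T$ with $N\ge0$ and $T$ positive semidefinite of rank at most three. By rational elimination, write $T=U\Gamma^{-1}U^\top$, where $U$ is $n\times3$ and $\Gamma$ is positive definite. Let $\lambda_N$ be the largest eigenvalue of $N$. For $0\ne x\ge0$ and $s\in\mathbb R^3\setminus\{0\}$, define

$$h(x,s):=\frac1{\|x\|^2}\left(N[x]+\frac{(s^\top U^\top x)_+^2}{\Gamma[s]}\right),\qquad \Lambda(s):=\max_{x\in\Delta}h(x,s),\qquad s(x):=\Gamma^{-1}U^\top x.$$

The function $\Lambda$ is constant on rays, and $\Lambda\ge\lambda_N$ by the Perron–Frobenius theorem. The Cauchy–Schwarz inequality for the inner product defined by $\Gamma$ shows that $h(x,s)\le R(x)$, with equality for $s=s(x)\neq0$. In particular,

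$$R(x)>\lambda_N\quad\text{implies}\quad s(x)\ne0\ \text{ and }\ \Lambda(s(x))\ge R(x). \tag{4}$$

The nonnegativity of $N$ makes it possible to maximize $\Lambda$ *globally* on a segment. The proof uses the classical least-element property of Z-matrices [4, Section 3.11].

**Lemma 3.** *Given a segment $Z\subset\mathbb R^3\setminus\{0\}$ and $\beta>0$, one can find in polynomial time a pair $(x,s)\in\Delta\times Z$ with $h(x,s)\ge\max_Z\Lambda-\beta$.*

*Proof:* Fix a rational $\lambda>\lambda_N$, put $M:=\lambda I-N$, and let

$$g(s):=\max_{x\ge0}\{2s^\top U^\top x-M[x]\}-\Gamma[s].$$

Maximizing first along rays in $x$ shows that $g(s)\ge0$ if and only if $\Lambda(s)\ge\lambda$. In that case the unique maximizer $x^s$ is nonzero and satisfies $h(x^s,s)\ge\lambda$.

The vector $x^s$ is the least element of $\{x\ge0\mid Mx\ge Us\}$. Indeed, it belongs to this set by its optimality conditions. For any member $x$ and $d:=(x^s-x)_+$, the sign pattern of $M$ and complementarity give $M[d]\le d^\top M(x^s-x)\le0$, so $d=0$.

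It follows that each coordinate of $x^s$ is a convex nonnegative function of $s$. Its zero set on $Z$ is an interval, possibly empty. The endpoints are found by linear programming, because $x^s_i=0$ exactly when the above set contains a point with $x_i=0$.

These endpoints divide $Z$ into at most $2n+1$ pieces. Inside each piece the support $F$ of $x^s$ is constant, so $x^s_F=M_{FF}^{-1}(Us)_F$ and $g$ is an explicit quadratic function. Thus $g$ can be maximized on $Z$ exactly in polynomial time.

Now find $\lambda_0\in(\lambda_N,\lambda_N+\beta/n]$ by bisection with tests for positive definiteness. If $\max_Z\Lambda\ge\lambda_0$, bisection on $\lambda$ with the preceding procedure yields the required pair.

Otherwise take $v:=(\lambda_0I-N)^{-1}e\ge0$. Its inner product with a nonnegative unit Perron vector is at least $n/\beta$, so $\|v\|\ge n/\beta$. Since $(\lambda_0I-N)[v]=e^\top v\le\sqrt n\|v\|$, we obtain $h(v,s)\ge\lambda_0-\beta$ for every $s$. It remains to normalize $v$. □

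We combine Lemma 3 with the separator method for local search of Llewellyn, Tovey and Trick [12], applied to the surface of the cube $[-1,1]^3$. Write $\bar s(x):=s(x)/\|s(x)\|_\infty$.

**Algorithm 1.** (Subdivision Algorithm)

**S1:** Set $\beta:=\alpha\varepsilon/2$ and let $Z$ be the union of the twelve edges of the cube. Compute $(x,s)\in\Delta\times Z$ with $h(x,s)\ge\max_Z\Lambda-\beta$.

**S2:** If $x$ is an $\varepsilon$-solution, STOP. Otherwise update $x$ by an ascent step.

**S3:** Choose a square $Q$ containing $\bar s(x)$: a face of the cube in the first pass, and a quarter of the previous square afterwards. Let $Z$ be the union of the two midlines of $Q$.

**S4:** Compute $(x',s')\in\Delta\times Z$ with $h(x',s')\ge\max_Z\Lambda-\beta$. If $h(x',s')>R(x)$, set $x:=x'$. Go to S2.

**Lemma 4.** *Algorithm 1 is well defined. After each execution of S3,*

$$\bar s(x)\in Q\qquad\text{and}\qquad R(x)\ge\max_{\partial Q}\Lambda+\beta. \tag{5}$$

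*Proof:* On entering S2 we always have $R(x)\ge\max_Z\Lambda-\beta$. After the ascent step, therefore,

$$R(x)\ge\max_Z\Lambda+\beta>\lambda_N. \tag{6}$$

Together with (4), this proves (5) in the first pass.

Suppose that (5) holds. Neither S4 nor S2 decreases $R(x)$. We show that they also keep $\bar s(x)$ in $Q$.

If S4 replaces $x$, then $h(x',s')>\lambda_N$, and so $s'^\top\Gamma s(x')>0$. The segment from $s'$ to $s(x')$ avoids the origin, and the $\Gamma$-angle to $s(x')$ does not increase along it. Hence $\Lambda\ge h(x',s')>\max_{\partial Q}\Lambda$ on this segment. Its radial projection onto the cube surface starts in $Q$ and cannot meet $\partial Q$, so it ends in $Q$.

Along the ascent step, $\bar s$ moves continuously and $R$ stays above $\max_{\partial Q}\Lambda$. By (4), this path does not meet $\partial Q$ either.

Thus S3 can choose a quarter of $Q$. Its boundary lies in $\partial Q\cup Z$, and (6) completes the induction. □

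**Theorem 1.** *Let $A=N+T$, where the symmetric matrix $N\ge0$ and the positive semidefinite matrix $T$ are given.*

*(i) If $\operatorname{rank}T\le3$, Algorithm 1 finds an $\varepsilon$-solution in time polynomial in the input length and $\log(1/\varepsilon)$.*

*(ii) If $\operatorname{rank}T\le2$, the largest complementary eigenvalue can be computed to within $\varepsilon$ in such time.*

*For $A(\kappa)$ with a given $\kappa$-coloring, (i) applies if $\kappa\le4$ and (ii) applies if $\kappa\le3$.*

*Proof:* (i) The functions $h(x,\cdot)$, and hence $\Lambda$, have a common Lipschitz constant $K$ of polynomial length on the faces of the cube. By (4) and (5), $\Lambda$ varies by at least $\beta$ on $Q$. The diameter of $Q$ is halved in each pass, so there are $O(1+\log(1+K/\beta))$ passes. Each takes polynomial time by Lemma 3. An ascent step adds only polynomially many bits to a common denominator of $x$.

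(ii) We may take $s\in\mathbb R^2$. The largest complementary eigenvalue is $\max_\Delta R=\max_s\Lambda(s)$. Apply Lemma 3 to the four edges of $[-1,1]^2$.

The last assertion follows from (3). □

## 4. Universality of clique matrices

Put $\tau:=1-1/\kappa$, so that $A(\kappa)=\kappa(\tau E-A_G)$. We first realize prescribed edge densities by an unweighted graph, using a standard type of character-sum construction (cf. [11]).

Let $W$ be a symmetric $c\times c$ matrix with zero diagonal whose entries lie in $[0,1]$ and are multiples of $1/D$. Let $p\ge16c^2$ be prime. The graph $G(W)$ has $c$ classes of $\nu:=p^2D$ vertices each. The vertices of class $\alpha$ are the triples $(\alpha,a,b)$ with $a\in\mathbb Z_p$ and $b\in\mathbb Z_{pD}$. We join $(\alpha,a,b)$ and $(\beta,a',b')$ if

$$(b+b'-Daa')\bmod pD\ \in\ \{0,1,\dots,pDW_{\alpha\beta}-1\}. \tag{7}$$

There are no edges between two classes with $W_{\alpha\beta}=0$. If $W_{\alpha\beta}>0$, then $(\alpha,0,0)$ and $(\beta,0,0)$ are adjacent.

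**Lemma 5.** *The matrix $A(\kappa)$ of $G(W)$ acts as $\kappa\nu(\tau E-W)$ on the vectors that are constant on each class. On their orthogonal complement its norm is at most $\kappa\nu/4$.*

*Proof:* A vertex of class $\alpha$ has exactly $\nu W_{\alpha\beta}$ neighbors in class $\beta$. This proves the first assertion.

Let $\zeta$ be a primitive $pD$-th root of unity, and let $f_j$ be the sum of $\zeta^{-jd}$ over the set in (7). By Fourier inversion, the $(\alpha,\beta)$ block of the adjacency matrix is

$$\sum_{j=0}^{pD-1}f_j\,\big(\zeta^{-jDaa'}\big)_{a,a'}\otimes\Big(\frac{\zeta^{j(b+b')}}{pD}\Big)_{b,b'}.$$

The second factors have norm one, and their ranges are mutually orthogonal, as are their row spaces. The term $j=0$ is $W_{\alpha\beta}E$.

If $p\nmid j$, the first factor has norm $\sqrt p$ and $|f_j|\le pD$. If $p\mid j$ and $j\ne0$, the first factor has norm $p$. In this case $|f_j|\le D$, because $\zeta^j$ is a nontrivial $D$-th root of unity.

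Hence the block differs from $W_{\alpha\beta}E$ by at most $\nu/\sqrt p$ in norm. The whole adjacency matrix differs from $W\otimes E$ by at most $c\nu/\sqrt p\le\nu/4$. □

**Theorem 2.** *Let $S$ be a symmetric integer $m\times m$ matrix whose entries are bounded in modulus by an integer $b\ge1$. Let $\kappa\ge2$ be an integer and $p\ge64m^2$ a prime. There are an explicit graph $G$ with $n=12\kappa bm^2p^2$ vertices, a partition of its vertices into $m$ equal cells, and positive integers $c_0$ and $c_1=2\kappa p^2$ such that:*

*(i) $G$ comes with a $2m$-coloring and a clique of size $2m$.*

*(ii) The solutions of the EiCP for $A(\kappa)$ are exactly the pairs $(c_0+c_1\lambda,x)$, where $(\lambda,y)$ solves the EiCP for $S$ and $x$ spreads $y_i$ uniformly over cell $i$.*

*(iii) If $n\varepsilon\le1$, the cell sums of an $\varepsilon$-solution for $A(\kappa)$ form an $n\varepsilon$-solution for $S$.*

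*In particular, one may take $\kappa=2m=\omega(G)$.*

*Proof:* Define a symmetric matrix $S'$ with zero diagonal on the index set $\{1,\dots,m\}\times\{1,2\}$ by

$$S'_{(i,r),(j,r')}:=S_{ij}\quad(i\ne j),\qquad S'_{(i,1),(i,2)}:=2S_{ii}+3mb.$$

It acts as $2S+3mbI$ on vectors that do not depend on $r$. Its remaining eigenvalues are the negative numbers $-(2S_{ii}+3mb)$.

Put $D:=6\kappa mb$ and $W:=\tau(E-I)-S'/D$. The off-diagonal entries of $W$ lie in $(0,1)$, since $|S'_{\alpha\beta}|\le5mb$. Therefore $G:=G(W)$ satisfies (i). Let cell $i$ consist of the classes $(i,1)$ and $(i,2)$.

We have $\tau E-W=\tau I+S'/D$. By Lemma 5, the hypotheses of Lemma 2 hold with

$$C=c_0I+c_1S,\qquad c_0:=(\kappa-1)\nu+3\kappa p^2mb,\qquad \mu\le(\kappa-1)\nu.$$

Let $x$ be an $\varepsilon$-solution with $n\varepsilon\le1$. The vector $y$ of Lemma 2 consists of its cell sums. Summing the inequalities in Lemma 2(i) gives

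$$R(x)\ge c_0-c_1mb-m>(\kappa-1)\nu.$$

By Lemma 2(ii), $C[y]/\|y\|^2\ge R(x)$. Replacing $R(x)$ by this larger number preserves the inequalities in Lemma 2(i), and (iii) follows.

For $\varepsilon=0$, Lemma 2(iii) shows that every solution has the form stated in (ii). The converse follows from $AV=VC$ and $V\ge0$. □

**Corollary 1.** *It is NP-hard to compute the largest complementary eigenvalue of $A(\omega(G))$ to within $1$, even if a maximum clique and an $\omega(G)$-coloring are given.*

*Proof:* Let $-S$ be the clique matrix with parameter $k$ of an arbitrary graph $H$. If $\omega(H)\le k$, the largest complementary eigenvalue of $S$ is at most $0$. Otherwise the indicator vector of a $(k+1)$-clique shows that it is at least $1$. Apply Theorem 2 with $\kappa=2m$, and note that $c_1>2$. □

## 5. CLS-completeness

Theorem 2 uses many colors. To work with a fixed number, we need hard matrices that have small denominators and are very close to $\operatorname{diag}(1,1,1,0,\dots,0)$. We construct them from the following problem, which is CLS-hard by [7, Theorem 4.1].

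> **Planar KKT.** The input consists of $\varepsilon_*>0$ and circuits that evaluate, in polynomial time, a continuously differentiable function $f$ on a square $\Omega$ and its gradient. Both are promised to be Lipschitz with a given constant. Find $y\in\Omega$ such that $-\nabla f(y)$ is within $\varepsilon_*$ of the normal cone of $\Omega$ at $y$.

By scaling, we assume that $\Omega=[0,\frac14]^2$, $f(0)=0$, $\varepsilon_*\le1$, and the Lipschitz constant is $\frac12$. Let

$$F(t):=\min_{y\in\Omega}\{f(y)+\tfrac12\|y-t\|^2\}.$$

The minimizer $y(t)$ is the fixed point of the contraction $y\mapsto P_\Omega(t-\nabla f(y))$. Thus $\nabla F(t)=t-y(t)$ is 3-Lipschitz, and $F$ and $\nabla F$ can be evaluated in time polynomial in the number of digits required.

It suffices to find $t$ with

$$\|\nabla F(t)\|\le\varepsilon_*/4. \tag{8}$$

Indeed, put $y':=P_\Omega(t-\nabla f(P_\Omega t))$. Then $\|P_\Omega t-y(t)\|\le\varepsilon_*/4$ and $\|y'-y(t)\|\le\varepsilon_*/8$. So the vector $t-\nabla f(P_\Omega t)-y'$, which is normal to $\Omega$ at $y'$, is within $\varepsilon_*$ of $-\nabla f(y')$.

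Lemmas 6 and 7 follow the strategy of [8]: an envelope of local models on a few sublattices is simulated by penalties of decreasing weight, whose errors perform backpropagation. We give full proofs because we need a Hessian of a special form.

### 5.1. Approximation by a network

A *network* with input $t\in\mathbb R^2$ consists of gates $p_i=(\psi_i)_+$, $i=1,\dots,\ell$, and an output $\psi_{\ell+1}$. Each $\psi_i$ is affine in $t,p_1,\dots,p_{i-1}$ with dyadic coefficients.

Given $\theta\in[0,1]^\ell$, *formal gradients* are computed by the chain rule, with $\theta_i$ in place of the derivative of $(\cdot)_+$ at gate $i$. We call $\theta$ *admissible at $t$* with margin $\beta$ if $\theta_i=1$ whenever $\psi_i\ge\beta$ and $\theta_i=0$ whenever $\psi_i\le-\beta$. Constants in $O(\cdot)$ are absolute.

**Lemma 6.** *Let $\eta$ be a sufficiently small power of two. In time polynomial in the instance length and $\log(1/\eta)$, one can construct a network with the following property. For $t\in[0,1]^2$ and every $\theta$ admissible at $t$ with margin $\beta:=\eta^3/512$, the formal gradient of the output is $\nabla F(t)+O(\eta)$.*

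*Proof:* Put $h:=\eta^2=2^{-J}$ and $s:=t/h$. Absolute values are computed as $|v|=2v_+-v$. For each $c\in\{0,\dots,15\}^2$ and each coordinate $k=1,2$, compute

$$v_0:=s_k-c_k,\qquad v_i:=|v_{i-1}|-2^{J+4-i}\quad(1\le i\le J+1),\qquad r_k:=v_{J+1}.$$

Then $|r_k|\le8$ and $r_k\equiv\pm(v_0-8)\pmod{16}$. Hence $d_c:=|r_1|+|r_2|$ is the $\ell_1$-distance from $s$ to $c+(8,8)+16\mathbb Z^2$.

Suppose first that $d_c\le7$. Then $v_0,\dots,v_J$ have distance at least one from $16\mathbb Z$. The expressions $(1-2(v_i)_+)_+$ are therefore bits that encode their signs, and they have formal gradient zero. These bits determine the nearest point $\hat s$ of the shifted lattice and the signs $\varsigma_k$ in $r_k=\varsigma_k(s_k-\hat s_k)$.

A polynomial-size circuit of NOR gates $(1-b-b')_+$ now computes binary expansions of numbers $\phi_0,\phi_1,\phi_2$ that are within $h^2$ of

$$F(h\hat s),\qquad\varsigma_1\partial_1F(h\hat s),\qquad\varsigma_2\partial_2F(h\hat s).$$

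We use two's complement with a fixed number of integer digits. Each $\phi_k$ is then a linear combination of bits whose weights have total modulus $O(1)$. A product $br_k$ with a bit $b$ is computed as $(r_k+16b-8)_+-8b$, where the argument of the gate has modulus at least one.

In this way the network computes $L_c:=\phi_0+h(\phi_1r_1+\phi_2r_2)$. Its value is $F(t)+O(h^2)$ and its formal gradient is $\nabla F(t)+O(h)$.

If $d_c>7$, the supposed bits still lie in $[0,1]$, so the same subnetwork gives $L_c=O(1)$. For a sufficiently large constant $C$, put

$$M_c:=L_c+\eta h\,d_c+C(d_c-6)_+.$$

The output is $\min_cM_c$, computed by 255 applications of $\min\{a,b\}=a-(a-b)_+$. By admissibility, its formal gradient is a convex combination of the formal gradients of those $M_c$ that are within $255\beta$ of the minimum.

Some $c$ has $d_c\le1$, and then $M_c\le F(t)+\eta h+O(h^2)$. Every $c$ with $d_c\ge2$ has $M_c\ge F(t)+2\eta h-O(h^2)$; for $d_c>7$ this follows from the choice of $C$. The gap exceeds $\eta h/2>255\beta$. Thus only indices with $d_c<2$ contribute, and for these the formal gradient of $M_c$ is $\nabla F(t)+O(\eta)$. □

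### 5.2. From networks to matrices

Fix $\eta$ of order $\varepsilon_*^2$, with a sufficiently small constant factor. Let $\delta:=2^{-j}$ and $\rho:=\delta^{2\ell+1}$.

The symbol $O^*(\cdot)$ hides a factor $2^{\operatorname{poly}(n_0)}\operatorname{poly}(j)$, where $n_0$ is the instance length. We take $j$ to be a sufficiently large polynomial in $n_0$. Each of the finitely many bounds of the form $O^*(\delta)$ below is then as small as required.

Regard the $p_i$ as nonnegative variables, and introduce further nonnegative variables $p_i'$. With $z:=(\delta^ip_i,\delta^ip_i')_{i\le\ell}$, define

$$q(t,z):=\frac12\sum_{i=1}^\ell\delta^{2i}\left[(p_i-\psi_i)^2+(p_i'+\psi_i)^2-\psi_i^2\right]+\rho\,\psi_{\ell+1}.$$

As affine functions of $(t,z)$, both $\delta^i\psi_i$ and $\rho\psi_{\ell+1}$ have coefficients $O^*(\delta)$. Therefore

$$\text{all coefficients of }q(t,z)-\tfrac12\|z\|^2\text{ are }O^*(\delta). \tag{9}$$

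**Lemma 7.** *Let $\Sigma:=\{(t,z)\ge0\mid e^\top t+e^\top z\le1\}$ and $\varepsilon_1:=\rho\eta$. If $(t,z)\in\Sigma$ satisfies*

$$\nabla q(t,z)^\top\big((t',z')-(t,z)\big)\ge-\varepsilon_1^2\qquad\text{for all }(t',z')\in\Sigma, \tag{10}$$

*then (8) holds.*

*Proof:* By (9), $q(t,\cdot)$ is $\frac12$-strongly convex. We first examine its minimizer $z^*$ over the orthant. There $p_i'=(-\psi_i)_+$, so the derivative of $q$ with respect to $\psi_i$ is

$$\rho\,\xi_i:=\delta^{2i}\big((\psi_i)_+-p_i\big)\quad(i\le\ell),\qquad \xi_{\ell+1}:=1.$$

Put $g_i:=\sum_{k>i}\xi_k\,\partial\psi_k/\partial p_i$. Optimality in $p_i$ means that $p_i=(\psi_i-\rho\delta^{-2i}g_i)_+$. Hence $\xi_i=\theta_ig_i$ with $\theta_i\in[0,1]$. We can take $\theta_i=1$ if $\psi_i$ and $\psi_i-\rho\delta^{-2i}g_i$ are both positive, and $\theta_i=0$ if both are negative.

Backward induction gives $g_i=O^*(1)$. Since $\rho\delta^{-2i}\le\delta$, forward induction shows that every $\psi_i$ is within $O^*(\delta)$ of its value in the exact network. Thus $\theta$ is admissible at $t$. The recursion $\xi_i=\theta_ig_i$ is the chain rule evaluated backward, so Lemma 6 yields

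$$\nabla_tq(t,z^*)=\rho\sum_i\xi_i\nabla_t\psi_i=\rho\nabla F(t)+O(\rho\eta). \tag{11}$$

By (9), $\|z^*\|=O^*(\delta)$. Testing (10) with $(t,0)$ gives $\|z\|=O^*(\delta)$ as well. Put $d:=\|z-z^*\|$ and $\alpha:=4\|z-z^*\|_1+\varepsilon_1\le1$. The point

$$(t-\alpha\nabla F(t),z^*)=((1-\alpha)t+\alpha y(t),z^*)$$

lies in $\Sigma$, because $e^\top y(t)\le\frac12$ and $e^\top z\le\frac14$. Insert it in (10). Strong convexity gives $\nabla_zq(t,z)^\top(z-z^*)\ge d^2/2$. With (9) and (11), we obtain

$$\alpha\rho\|\nabla F(t)\|^2+d^2/2\le\varepsilon_1^2+O(\alpha\rho\eta)+O^*(\delta)\alpha d.$$

The last term is at most $d^2/2+\varepsilon_1^2$, and $\varepsilon_1^2\le\alpha\rho\eta$. Hence $\|\nabla F(t)\|^2=O(\eta)$, which implies (8). □

Next we pass to an eigenvalue problem and remove the long coefficients. Auxiliary variables serve the latter purpose also in [5]. Here they must in addition be weakly coupled, and they must not create solutions at other eigenvalues.

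**Lemma 8.** *From an instance of Planar KKT one can compute in polynomial time a number $\varepsilon_0>0$ and a symmetric matrix $P$, of order $m$ larger than any prescribed constant, such that:*

*(i) $P$ differs entrywise from $\operatorname{diag}(0,0,0,1,\dots,1)$ by at most $m^{-3}$, and its entries have a common denominator polynomial in $m$.*

*(ii) If $x\in\Delta$ and $(\lambda I+P)x\ge-\varepsilon_0e$, then $\lambda\ge-1/100$.*

*(iii) If, in addition, $x^\top(\lambda I+P)x\le0$, then a solution of the instance can be computed from $x$ in polynomial time.*

*Proof:* **Construction.** Let $\sigma:=\delta\varepsilon_1^2$, and let $\gamma<1$ be a power of two to be fixed below. Introduce a slack variable $y_0$ and a further variable $a$. Write

$$y:=(t,z,y_0),\qquad v:=(a,y),\qquad Y:=e^\top t+e^\top z+y_0/\gamma=:b^\top y.$$

Define quadratic forms by

$$Q[y]:=2Y^2q(t/Y,z/Y)+\gamma^2Y^2,\qquad P'[v]:=Q[y]-2\sigma aY.$$

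The form $P'[v]-\|z\|^2-(\gamma Y)^2$ has dyadic coefficients. They have fewer than $L$ binary places, for some $L$ that is polynomial in $n_0$ and $j$ and independent of $\gamma$.

We shall add $L+1$ variables for each monomial in $v$ of degree two. This determines $m$, which can be enlarged by increasing $L$. Now choose $\gamma\in(\frac12m^{-4},m^{-4}]$. Then $m$ and $1/\gamma$ are $O^*(1)$. By (9), the coefficients just mentioned are smaller than $\gamma^2$ in modulus, and

$$Q[y]\ge\tfrac12\gamma^2Y^2\qquad\text{for all }y\ge0. \tag{12}$$

Consider one term $c\,v_iv_k$ of $P'[v]-\|z\|^2-(\gamma Y)^2$. Write

$$c=\gamma^2(1-2\vartheta),\qquad \vartheta=\sum_{l=1}^Ld_l\gamma^{L-l+1},\qquad d_l\in\{0,\dots,\gamma^{-1}-1\}.$$

With new variables $u_0,\dots,u_L$ and $r_l:=u_l-\gamma u_{l-1}-\gamma^2d_lv_k$, replace this term by

$$(1-\gamma^2)u_0^2+\sum_{l=1}^Lr_l^2-2\gamma v_iu_L+\frac{\gamma^2}{1-\gamma^2}v_i^2+\gamma^2v_iv_k. \tag{13}$$

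Let $P$ be the matrix of the form in $x=(v,u)$ obtained after all replacements. Its first three coordinates are $a,t_1,t_2$. It differs entrywise from $\operatorname{diag}(0,0,0,1,\dots,1)$ by $O(\gamma+m\gamma^2)$, and $2\gamma^{-4}(\gamma^{-2}-1)$ is a common denominator. This proves (i).

Since $u_L=\gamma^Lu_0+\sum_l\gamma^{L-l}r_l+\gamma\vartheta v_k$, completing squares turns (13) into

$$c\,v_iv_k+(1-\gamma^2)\Big(u_0-\frac{\gamma^{L+1}}{1-\gamma^2}v_i\Big)^2+\sum_{l=1}^L\big(r_l-\gamma^{L-l+1}v_i\big)^2.$$

Solving successively for the values of $u_0,\dots,u_L$ at which these squares vanish, we get

$$P[x]=P'[v]+K[u-Hv]. \tag{14}$$

Here $K-\frac12I$ is positive semidefinite, $H\ge0$, and the row sums of $H$ lie between $\gamma^{L+1}$ and $O(1)$. Set $\varepsilon_0:=\sigma^3\gamma^{L+1}$.

**Proof of (ii).** Let $T:=\binom IH\ge0$ and $\xi:=T^\top x=(\xi_a,\xi_y)$. Then $\xi\ge0$ and $e^\top\xi\ge\gamma^{L+1}$. By (14), $T^\top Px=P'v$. Multiplying the assumed inequalities by $T^\top$ therefore gives

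$$\lambda\xi_a-\sigma Y\ge-O^*(\varepsilon_0), \tag{15}$$

$$\lambda\xi_y+Qy-\sigma ab\ge-O^*(\varepsilon_0)e. \tag{16}$$

If $\lambda<0$, then (15) shows that $Y=O^*(\varepsilon_0/\sigma)$. Summing (15) and all rows of (16) then gives $|\lambda|e^\top\xi=O^*(\varepsilon_0/\sigma)$. In all cases, therefore, $\lambda\ge-O^*(\sigma^2)$.

**Proof of (iii).** The additional assumption reads

$$\lambda\|x\|^2+Q[y]-2\sigma aY+K[u-Hv]\le0. \tag{17}$$

Together with (12), $0\le a\le1$ and the lower bound on $\lambda$, it implies

$$|\lambda|=O^*(\sigma^2),\qquad Y=O^*(\sigma),\qquad\|u-Hv\|=O^*(\sigma).$$

Thus $x=aTe^1+O^*(\sigma)$. Since $e^\top x=1$, we have $1/a=O^*(1)$. Moreover, $a\xi_a=\|x\|^2+O^*(\sigma)$.

Multiplying (15) by $a$ now gives $\lambda\|x\|^2\ge\sigma aY-O^*(\sigma^3)$. From (17) and (16), respectively, we conclude that

$$Q[y]\le\sigma aY+O^*(\sigma^3),\qquad Qy\ge(\sigma a-O^*(\sigma^2))\,b.$$

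The second inequality shows that $Y>0$ and $\sigma/Y=O^*(1)$. Put $\hat y:=y/Y$. For every $y'\ge0$ with $b^\top y'=1$, the two inequalities give

$$(y'-\hat y)^\top Q\hat y\ge-O^*(\sigma)\ge-\varepsilon_1^2.$$

On the hyperplane $b^\top y=1$, the form $\frac12Q[y]$ differs from $q$ by a constant. Hence $(t/Y,z/Y)$ satisfies (10), and Lemma 7 applies. □

### 5.3. Hard graphs

**Theorem 3.** *Consider graphs on $n$ vertices that are given with a $k$-coloring and a clique of size $k$. Computing an $\varepsilon$-solution for $A(\kappa)$ is CLS-complete, even for $\varepsilon=2^{-n}$, in each of the following cases:*

*(a) $k$ is part of the input and $\kappa=k=\omega(G)$,*

*(b) $\kappa\ge2$ is a fixed integer and $k=\max\{\kappa+1,4\}$.*

*Proof:* Membership is Proposition 1. For hardness, take $P$ and $\varepsilon_0$ from Lemma 8. In both cases we choose the prime $p$ of polynomial magnitude and so large that $n2^{-n}\le\varepsilon_0$.

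(a) Multiply $-P$ by its common denominator and apply Theorem 2 with $\kappa=2m$. The graph has polynomial size. A $2^{-n}$-solution for $A(\kappa)$ yields an $\varepsilon_0$-solution for $-P$, and Lemma 8(iii) applies.

(b) Form a set $\mathcal I$ consisting of $m$ groups. The first three have $m^2$ elements each, and the others are singletons. Let the columns of $V_0$ be the group indicators scaled to unit length, and put

$$B:=0.9\,\tau m^2\,V_0(I-P)V_0^\top.$$

By Lemma 8(i), an entry of $B$ is $0.9\tau+O(1/m)$ if both indices belong to the same large group. All other entries are $O(1/m)$.

On the index set $\mathcal I\times\{1,\dots,k\}$, define

$$W:=\frac k{k-1}(\tau E-B)\otimes(E_k-I_k).$$

This matrix has a polynomial common denominator. Its entries vanish when the second indices agree. For large $m$, all other entries lie in $(0,1)$, because $k>\kappa$ means $\tau<(k-1)/k$. Thus the second index is a $k$-coloring of $G(W)$, and vertices $(\alpha,0,0)$ of the $k$ different colors form a clique.

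For $y\in\mathbb R^{\mathcal I}$ and $r\in\mathbb R^k$ with $e^\top r=0$, we have

$$(\tau E-W)(y\otimes e)=kBy\otimes e,\qquad(\tau E-W)(y\otimes r)=\frac k{k-1}(\tau E-B)y\otimes r.$$

Partition the vertices of $G(W)$ into $m$ cells according to the groups. By Lemma 5, Lemma 2 applies with

$$C=c_*(I-P),\qquad c_*:=0.9\,\kappa\nu k\tau m^2.$$

It remains to bound $\mu$. Both $B$ and $E$ vanish on $\ker V_0^\top$. Since $V_0^\top e=(m,m,m,1,\dots,1)^\top$,

$$V_0^\top(\tau E-B)V_0=\tau m^2\left(\begin{pmatrix}E_3-0.9I_3&0\\0&0\end{pmatrix}+O(m^{-1/2})\right)$$

in spectral norm. The largest eigenvalue of $\tau E-B$ is therefore $(2.1+O(m^{-1/2}))\tau m^2$. Using $k-1\ge3$ and the second assertion of Lemma 5, we obtain

$$\mu\le(0.7+O(m^{-1/2}))\,\kappa\nu k\tau m^2<0.99\,c_*$$

for large $m$.

Let $x$ be a $2^{-n}$-solution and write $R(x)=c_*(1+\lambda')$. The vector $y\in\Delta$ of Lemma 2 is rational, because the ratios of the cell sizes are squares. By Lemma 2(i), it satisfies $(\lambda'I+P)y\ge-\varepsilon_0e$.

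Lemma 8(ii) gives $R(x)\ge0.99c_*>\mu$. Hence $y^\top(\lambda'I+P)y\le0$ by Lemma 2(ii), and Lemma 8(iii) recovers a solution of Planar KKT. □

## 6. Conclusions

The fast solution of clique instances reported in [2] does not reflect a property of the whole class. The matrices $A(\omega(G))$ reproduce the EiCP of every symmetric integer matrix. No algorithm solves them all in time polynomial in $n$ and $\log(1/\varepsilon)$, unless every problem in CLS is solvable in polynomial time. This obstruction concerns high accuracy only, since repeated ascent steps take time polynomial in $n$ and $1/\varepsilon$.

With few colors there is usable structure. For $\kappa\in\{3,4\}$, the problem is polynomial with a given $\kappa$-coloring and CLS-complete with a given $(\kappa+1)$-coloring. On graphs whose clique number and chromatic number agree, this is exactly the point at which $A(\kappa)$ ceases to be copositive.

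Three cases are not settled here: $\kappa$-colored graphs for fixed $\kappa\ge5$, 3-colored graphs for $\kappa=2$, and graphs with $\omega(G)\le\kappa$ but no $\kappa$-coloring, for fixed $\kappa$. Algorithm 1 was designed for its worst-case bound and has not been tested numerically.
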